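\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Counting questions for Twenty Questions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributional Twenty Questions game, Alice has to find an element drawn from a known distribution on $n$ points, using as few Yes/No questions as possible on average. Let $q(n)$ be the size of the smallest set of questions with which she can play optimally for every distribution.

Filmus and Mehalel proved that $q(n)=2^{-G(\beta)n\pm o(n)}$ for $n=\beta\cdot 2^k$ with $\beta\in[1,2)$, where $G$ is given by a min-max formula, and that $2^{-G(\beta)}<1.25$ unless $\beta=1.25$.

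We give a short, self-contained proof of this theorem, including the formula. It rests on the convexity of mutual information and on a greedy procedure that cuts a set down to probability exactly $1/2$. The proof gives an error term $O(n^{2/3}\log n)$, uniformly in $\beta$. We also show that the gap below $1.25$ has order exactly $(\beta-1.25)^2$, and that $G$ is continuous.
\end{abstract}

\section{Introduction}

Two cooperating players, Alice and Bob, know a distribution $\mu$ on $X_n=\{x_1,\dots,x_n\}$. Bob draws a secret element from $\mu$. Alice names subsets of $X_n$, one at a time, and learns whether each of them contains the secret. She wants to identify it with the least expected number of questions. This is the distributional Twenty Questions game, a standard example in information theory~\cite{CT} and in combinatorial search~\cite{AW}.

Huffman's algorithm~\cite{Huffman} finds a best strategy, but gives no control over the subsets that it uses. Dagan, Filmus, Gabizon and Moran~\cite{DFGM} raised the following problem:

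\begin{mdframed}
How many questions must be fixed in advance, so that every distribution has a best strategy that uses only these questions?
\end{mdframed}

A set of questions with this property is called \emph{optimal}, and $q(n)$ denotes the least size of such a set. Dagan et al.\ proved that $q(n)\le 1.25^{n+o(n)}$, with a matching lower bound when $n=1.25\cdot 2^k$. Filmus and Mehalel~\cite{FM} then found the growth rate for the other values of $n$. With $h$ the binary entropy and logarithms in base~$2$, their exponent is
\begin{equation}\label{eq:G}
G(\beta)=\inf_{\substack{b\in\mathbb N,\ c\in[0,1]^{\mathbb N}\colon\\ \sum_i c_i/2^i=1/(\beta 2^b)\\ \sum_i c_i\le 1}}\ \
\max_{\substack{\alpha\in[0,1]^{\mathbb N}\colon\\ \sum_i\alpha_ic_i/2^i=1/(\beta 2^{b+1})}}
\left[\sum_{i=0}^\infty c_ih(\alpha_i)-h\Bigl(\sum_{i=0}^\infty\alpha_ic_i\Bigr)\right].
\end{equation}
We give a new proof of their theorem, in a slightly sharper form.

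\begin{theorem}\label{thm:main}
Let $n\ge2$, and write $n=\beta\cdot2^k$ with $\beta\in[1,2)$ and $k\in\mathbb N$. Then
\[
q(n)=2^{-G(\beta)n\pm O(n^{2/3}\log n)},
\]
where the implied constant is absolute. Furthermore, for all $\beta\in[1,2)$,
\[
-G(\beta)=\log 1.25-\Theta\bigl((\beta-1.25)^2\bigr).
\]
In particular, $2^{-G(\beta)}<1.25$ whenever $\beta\ne1.25$.
\end{theorem}

In~\cite[Theorems 1.1, 4.1 and 5.4]{FM} the error term is $o(n)$ for fixed $\beta$, and the gap is bounded below by $\Omega(|\beta-1.25|^{2+\epsilon})$ for each fixed $\epsilon>0$. We use no result of that paper. Beyond textbook information theory, everything we need is proved below.

\paragraph{Earlier work} Dagan et al.\ showed that a set of questions is optimal exactly when every non-constant dyadic distribution gives probability $1/2$ to one of its members. This ties the problem to the \emph{fibers} of Lonc and Rival~\cite{LR}, which are families meeting every maximal antichain. The constant $1.25$ already appears in a lower bound for fibers of the Boolean lattice, due to Duffus, Sands and Winkler~\cite{DSW}.

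The only previous proof of the formula that we know of is the original one. It writes the density of sets of probability $1/2$ as the value of a game with integrality constraints, and shows that this game converges to~\eqref{eq:G}. Most of the work goes into two rounding arguments, one for each player. Each has to satisfy a linear equation exactly, and so has to find a coordinate that can absorb the rounding errors and then track the effect on the entropies.

\paragraph{Our approach} Two observations make exact rounding unnecessary.

The first is that the bracket in~\eqref{eq:G} is minus a mutual information, and so is concave in $\alpha$. Hence the equation imposed on $\alpha$ can be relaxed to an inequality, and missing that inequality by $\eta$ costs at most $2\eta$ (Lemma~\ref{lem:slack}).

The second is that it suffices to find sets of probability \emph{at least} $1/2$ that avoid the very unlikely elements. One greedy pass cuts such a set down to probability exactly $1/2$, and the result lies in a list of subexponential size that depends on the set but not on the distribution (Lemma~\ref{lem:greedy}). After these two observations, each bound on $q(n)$ is a direct count.

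Several other ingredients are borrowed. The reduction to dyadic distributions, the use of a tail and of a random relabeling in the lower bound, and the random choice of questions in the upper bound are due to Dagan et al. Hard distributions with several probability classes, and the idea of perturbing $\alpha\equiv1/2$ on the two sides of a threshold, are due to Filmus and Mehalel. Our two counts follow the pattern of Shannon's rate-distortion theorem~\cite{Shannon}, with the upper bound modeled on Berger's type covering lemma~\cite{Berger}.

\paragraph{Continuity of $G$} Filmus and Mehalel asked whether $G$ is continuous~\cite[Open Question~1]{FM}. A rescaling argument shows that it is (Theorem~\ref{thm:cont}). Their paper also contains a numerical lower bound on $q(n)$ and a separate theorem on $d$-ary questions, which we do not revisit.

\paragraph{Paper organization} Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:formula} rewrites the formula for $G$. The estimate for $q(n)$ is proved in Section~\ref{sec:approx}. Section~\ref{sec:apps} proves the rest of Theorem~\ref{thm:main} and the continuity of $G$. Section~\ref{sec:open} lists some remaining problems.

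\section{Preliminaries}\label{sec:prelim}

All implied constants in this paper are absolute.

\subsection{Optimal sets of questions}

A \emph{decision tree} for a distribution $\pi$ is a binary tree with a question at each internal node, in which distinct elements of the support of $\pi$ reach distinct leaves. It is \emph{optimal} if it minimizes the expected depth of the secret element. A family $\mathcal Q\subseteq2^{X_n}$ is \emph{optimal} if every distribution has an optimal tree with all its questions in $\mathcal Q$.

A distribution $\mu$ is \emph{dyadic} if its nonzero probabilities are powers of $2$, and \emph{non-constant} if it is not a point mass. A set $A$ \emph{splits} $\mu$ if $\mu(A)=1/2$.

\begin{lemma}[Dagan et al.~\cite{DFGM}]\label{lem:hitter}
A family $\mathcal Q$ is optimal if and only if every non-constant dyadic distribution is split by a member of $\mathcal Q$.
\end{lemma}

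\begin{proof}
Suppose that $\mathcal Q$ has the splitting property. Conditioning a dyadic $\mu$ on either answer to a splitting question doubles the surviving probabilities. So, by induction on the support, $\mu$ has a tree using $\mathcal Q$ in which each $x$ in the support has depth $\log(1/\mu(x))$. Now take any $\pi$ and an optimal tree for it. Every leaf is reached by an element of the support, since otherwise some question could be dropped. Hence $\mu(x)=2^{-\mathrm{depth}(x)}$ is a dyadic distribution on the support of $\pi$, and the tree just built for $\mu$ is optimal for $\pi$.

Conversely, let $\mu$ be non-constant and dyadic. By the equality case of the entropy bound for prefix codes~\cite[Chapter~5]{CT}, an optimal tree for $\mu$ puts each $x$ in the support at depth $\log(1/\mu(x))$. By Kraft's inequality, both answers to its first question then have probability at most $1/2$, so that question splits $\mu$.
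\end{proof}

A dyadic distribution on $X_n$ is the leaf distribution of a full binary tree with at most $n$ leaves, and such a tree has depth less than $n$. So there are at most $n^n$ non-constant dyadic distributions.

\subsection{Entropy}

Let $h(y)=-y\log y-(1-y)\log(1-y)$. By concavity, $h(y+u)-h(y)$ decreases from $h(u)$ to $-h(u)$ as $y$ runs from $0$ to $1-u$. Thus
\begin{equation}\label{eq:modulus}
|h(y)-h(z)|\le h(|y-z|).
\end{equation}
Combine this with the standard bounds $h(u)\le u\log(e/u)$ and $2^{mh(a/m)}/(m+1)\le\binom ma\le2^{mh(a/m)}$. For integers $0\le a\le m\le n$ with $n\ge2$, and any $\alpha\in[0,1]$, we get
\begin{equation}\label{eq:binom}
\log\binom ma=mh(\alpha)\pm O\bigl((1+|a-\alpha m|)\log n\bigr).
\end{equation}

\section{The formula for $G$ as a mutual information}\label{sec:formula}

Let $n=\beta\cdot2^k$, and let $\mu$ be a dyadic distribution on $X_n$. Call $n\mu(x)$ the \emph{weight} of $x$. Nonzero weights belong to the set $\Lambda=\{\beta2^j:j\in\mathbb Z\}$, which does not depend on $k$. We index everything by $\Lambda$.

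\begin{definition}
A \emph{profile} is a nonnegative sequence $c=(c_w)_{w\in\Lambda}$, vanishing for all large $w$, such that
\[
|c|:=\sum_wc_w\le1\qquad\text{and}\qquad\sum_wwc_w=1.
\]
A \emph{response} to $c$ is a sequence $\alpha\in[0,1]^\Lambda$. Its \emph{mass} is $\sum_w\alpha_wwc_w$, and its \emph{cost} is
\[
I(c,\alpha)=h(\bar\alpha)-\sum_wc_wh(\alpha_w),\qquad\text{where }\bar\alpha=\sum_w\alpha_wc_w.
\]
Let $R(c)$ be the least cost of a response of mass $1/2$, and let $g(\beta)=\sup_cR(c)$.
\end{definition}

One should think of $c_w$ as the fraction of elements having weight $w$, and of $\alpha_w$ as the fraction of those that a question contains. The remaining $1-|c|$ of the elements are too unlikely to matter, and the question avoids them.

The response $\alpha\equiv1/2$ has mass $1/2$. The series defining mass and cost converge uniformly on the compact space $[0,1]^\Lambda$, so both are continuous, and the least cost is attained. Substituting $w=\beta2^{b-i}$ in~\eqref{eq:G} gives
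\[
g(\beta)=-G(\beta).
\]

Let $W$ be a random variable that equals $w$ with probability $c_w$, and $0$ with probability $1-|c|$. Let $Y$ be a bit that equals $1$ with probability $\alpha_w$ when $W=w$, and equals $0$ when $W=0$. Then $I(c,\alpha)=H(Y)-H(Y\mid W)$ is the mutual information between $W$ and $Y$. So the cost lies in $[0,1]$ and is convex in $\alpha$, by the joint convexity of relative entropy~\cite[Section~2.7]{CT}.

\begin{lemma}\label{lem:slack}
Let $c$ be a profile, and let $0\le\eta\le1/2$.
\begin{enumerate}
\item[(a)] Some response has mass $1/2+\eta$ and cost at most $R(c)+2\eta$.
\item[(b)] Every response of mass at least $1/2-\eta$ has cost at least $R(c)-2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The all-ones response $\mathbf 1$ has mass $1$ and cost at most $1$. By convexity, $\alpha'=(1-2\eta)\alpha+2\eta\mathbf 1$ has cost at most $I(c,\alpha)+2\eta$. Taking $\alpha$ to attain $R(c)$ proves~(a).

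If $\alpha$ has mass at least $1/2-\eta$, then $\alpha'$ has mass at least $(1-2\eta)(1/2-\eta)+2\eta\ge1/2$. The zero response has cost $0$, so by convexity, scaling $\alpha'$ down to mass $1/2$ does not increase its cost. This proves~(b).
\end{proof}

\section{Approximating $q(n)$}\label{sec:approx}

Throughout this section $n=\beta\cdot2^k$ and
\[
\epsilon=n^{-1/3}.
\]
We may assume that $n$ exceeds an absolute constant, since $1\le q(n)\le2^n$ and $0\le g\le1$. A weight is \emph{light} if it is less than $\epsilon$, and an element is light if its weight is (this includes weight zero). Only $O(\log n)$ members of $\Lambda$ lie in $[\epsilon,n]$.

The first part of Theorem~\ref{thm:main} is the combination of the next two lemmas.

\begin{lemma}\label{lem:upper}
We have $\log q(n)\le g(\beta)n+O(\epsilon n\log n)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every profile $c$, we have $\log q(n)\ge R(c)n-O(\epsilon n\log n)$.
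\end{lemma}

\subsection{Upper bounding $q(n)$}

Call a set $A$ \emph{good} for $\mu$ if $\mu(A)\ge1/2$ and $A$ contains no light element. A \emph{suffix} of $A$ is a set of the form $A\setminus\{x_1,\dots,x_t\}$ with $0\le t\le n$. We show that a small family supplies good sets, and that good sets lead to splitting sets.

\begin{lemma}\label{lem:cover}
There is a family $\mathcal F$ of at most $2^{g(\beta)n+O(\epsilon n\log n)}$ sets that contains a good set for every non-constant dyadic distribution.
\end{lemma}

\begin{lemma}\label{lem:greedy}
If $A$ is good for a non-constant dyadic distribution $\mu$, then some set splitting $\mu$ is within Hamming distance $2\epsilon n$ of a suffix of $A$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\mathcal Q$ consist of all sets within distance $2\epsilon n$ of a suffix of a member of $\mathcal F$. It is optimal by Lemmas~\ref{lem:greedy} and~\ref{lem:hitter}, and $|\mathcal Q|\le(n+1)^{1+2\epsilon n}|\mathcal F|$.
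\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Put $r=\epsilon n$. Each element of $A$ has probability at least $\epsilon/n=1/r^2$. Scan $x_1,\dots,x_n$ in order, starting from the set $A$, and delete the current element whenever this leaves probability at least $1/2$. Let $B$ be the final set.

Let $p\le1/2$ be the least probability of an element of $B$. That element was not deleted, so $1/2\le\mu(B)<1/2+p$. Both $\mu(B)$ and $1/2$ are integer multiples of $p$. Hence $B$ splits $\mu$.

Define the \emph{excess} as the probability of the current set minus $1/2$. Let $t\ge0$ be the least number of steps after which the excess is at most $1/r$; it exists because the final excess is $0$. An element of $A$ that is kept during the first $t$ steps has probability larger than the excess at that moment, and so larger than $1/r$. There are at most $r$ such elements. The elements deleted after step $t$ have total probability at most $1/r$, so there are at most $r$ of them too. Thus $B$ differs from $A\setminus\{x_1,\dots,x_t\}$ in at most $2r$ elements.
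\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix a non-constant dyadic $\mu$. Let $L$ be its set of light elements, and let $\lambda=\mu(L)\le\epsilon|L|/n\le\epsilon$. Let $m_w$ be the number of elements of weight $w$ outside $L$. We form a profile by moving the probability of $L$ to the weight $\beta$:
\[
c_w=\frac{m_w}n\quad(w\ne\beta),\qquad c_\beta=\frac{m_\beta}n+\frac\lambda\beta.
\]
Indeed, $\sum_wwc_w=1$ and $|c|\le1-|L|/n+\lambda\le1$. Lemma~\ref{lem:slack}(a) gives a response $\alpha$ of mass $1/2+\epsilon$ and cost at most $g(\beta)+2\epsilon$.

Let $\mathcal A$ be the family of sets that avoid $L$ and contain exactly $\lceil\alpha_wm_w\rceil$ elements of each weight $w\ge\epsilon$. Each has probability at least $1/2+\epsilon-\lambda\ge1/2$, and so is good. They all have the same size $d=\bar\alpha n\pm O(\epsilon n)$. Only $O(\log n)$ of the $m_w$ are nonzero, so~\eqref{eq:binom} gives
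\[
\log\frac{|\mathcal A|}{\binom nd}
\ge\sum_wm_wh(\alpha_w)-nh(\bar\alpha)-O(\epsilon n\log n)
\ge-nI(c,\alpha)-O(\epsilon n\log n).
\]
Hence there is a number $\rho=2^{-g(\beta)n-O(\epsilon n\log n)}$, independent of $\mu$, such that for some $d$ at least a $\rho$ fraction of the $d$-sets are good for $\mu$.

Form $\mathcal F$ by drawing $\lceil n^2/\rho\rceil$ independent uniform sets of each size $0,\dots,n$. A given $\mu$ has no good set in $\mathcal F$ with probability at most $e^{-n^2}$. Since $n^ne^{-n^2}<1$, some choice of $\mathcal F$ works for all $\mu$.
\end{proof}

\subsection{Lower bounding $q(n)$}

We build a distribution that follows $c$ on the moderate weights only, and show that few sets of any one size split it. Call a weight \emph{medium} if it lies in $[\epsilon,1/\epsilon]$, and \emph{heavy} if it is larger.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\textbf{The distribution.}
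For each medium $w$, take a class $B_w$ of $m_w=\lfloor(1-\epsilon)nc_w\rfloor$ elements, each of probability $w/n$. Note that
\begin{equation}\label{eq:round}
0\le c_w-m_w/n\le\epsilon c_w+1/n.
\end{equation}
The classes use at most $(1-\epsilon)n$ elements and at most $1-\epsilon$ of the probability.

Let $\tau$ be the least power of $2$ that is at least $\epsilon/n$. Every probability assigned so far is a multiple of $\tau$, so the unassigned probability is $j\tau$ for some integer $j\ge1$. The binary expansion of $(j-1)\tau$ lets us place this amount on $O(\log n)$ \emph{spare} elements, whose probabilities are powers of $2$ and multiples of $\tau$. As $n$ is large, $s\ge1$ elements remain. They form the \emph{tail}, and receive the probabilities $\tau/2,\tau/4,\dots,\tau/2^{s-1},\tau/2^{s-1}$ (just $\tau$ if $s=1$). This defines a dyadic distribution $\mu$ of full support.

The tail has probability $\tau$, while $1/2$ and all probabilities outside the tail are multiples of $\tau$. So a splitting set either contains the tail or avoids it. Let $\mathcal S_d$ be the family of splitting sets of size $d$ that avoid the tail.

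\medskip\noindent\textbf{Counting splitting sets.}
Suppose that $\mathcal S_d$ is nonempty, and draw $A$ uniformly from it. By symmetry, all elements of $B_w$ belong to $A$ with the same probability, which we call $\alpha_w$ (take $\alpha_w=0$ if $B_w$ is empty). Complete $\alpha$ to a response by putting $\alpha_w=0$ for light $w$ and $\alpha_w=1$ for heavy $w$.

We first bound the mass that $\alpha$ misses. The light weights contribute at most $\epsilon$, and the heavy ones contribute nothing. By~\eqref{eq:round},
\[
\sum_w(1-\alpha_w)wc_w
\le\epsilon+\sum_{w\text{ medium}}(1-\alpha_w)\frac{wm_w}n+\sum_{w\text{ medium}}w\Bigl(\epsilon c_w+\frac1n\Bigr)
\le\epsilon+\frac12+\epsilon+\frac2{\epsilon n}.
\]
Here the first sum over medium weights is the expected probability of $\bigcup_wB_w\setminus A$, which is at most $1/2$. Since $2/(\epsilon n)=2\epsilon^2\le\epsilon$, the mass of $\alpha$ is at least $1/2-3\epsilon$. Lemma~\ref{lem:slack}(b) now gives $I(c,\alpha)\ge R(c)-6\epsilon$.

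Next, $d=\mathbb E|A|=\sum_{w\text{ medium}}\alpha_wm_w+O(\log n)$, the last term coming from the spare elements. Also $\sum_{w\text{ heavy}}c_w\le\epsilon\sum_wwc_w=\epsilon$. Together with~\eqref{eq:round}, this shows that $d=\bar\alpha n\pm O(\epsilon n)$.

Finally, by subadditivity of entropy over the elements of $X_n$,
\[
\log|\mathcal S_d|=H(A)\le\sum_{w\text{ medium}}m_wh(\alpha_w)+O(\log n)\le n\sum_wc_wh(\alpha_w)+O(\log n).
\]
Applying~\eqref{eq:binom} to $\binom nd$, we conclude that
\begin{equation}\label{eq:sparse}
\log\frac{|\mathcal S_d|}{\binom nd}\le-nI(c,\alpha)+O(\epsilon n\log n)\le-nR(c)+O(\epsilon n\log n).
\end{equation}

\medskip\noindent\textbf{Relabeling.}
Apply a uniformly random permutation of $X_n$ to $\mu$. A splitting set or its complement avoids the tail, so a fixed question of size $d$ splits the permuted distribution with probability $(|\mathcal S_d|+|\mathcal S_{n-d}|)/\binom nd$. By~\eqref{eq:sparse}, this is at most $2^{-R(c)n+O(\epsilon n\log n)}$. An optimal family contains a splitting question with probability $1$, by Lemma~\ref{lem:hitter}. The union bound completes the proof.
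\end{proof}

\section{Applications of the formula}\label{sec:apps}

\subsection{The gap below $1.25$}

The following is the second part of Theorem~\ref{thm:main}, with explicit constants that we have not optimized.

\begin{theorem}\label{thm:gap}
Let $\beta\in[1,2)$ and $\delta=|\beta-5/4|$. Then
\[
\log\frac54-\frac{\delta^2}2\le g(\beta)\le\log\frac54-\frac{\delta^2}{3200}.
\]
\end{theorem}

\begin{proof}
Let $D(y)$ be the relative entropy of a Bernoulli$(y)$ variable with respect to a Bernoulli$(1/5)$ variable. Expanding the definition gives
\begin{equation}\label{eq:kl}
h(y)=\log\tfrac54+2y-D(y),\qquad\text{where}\quad2(y-\tfrac15)^2\le D(y)\le10(y-\tfrac15)^2.
\end{equation}
The two bounds are Pinsker's inequality and the bound $D\le\chi^2\log e$.

For the lower bound we use the example of Dagan et al., namely the profile whose only nonzero entry is $c_{2\beta}=1/(2\beta)$. Mass $1/2$ forces $\alpha_{2\beta}=1/2$, so
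\begin{equation}\label{eq:single}
g(\beta)\ge h(y)-2y\qquad\text{for }y=1/(4\beta).
\end{equation}
Since $|y-1/5|\le\delta/5$, the lower bound follows from~\eqref{eq:kl}.

For the upper bound, fix a profile $c$ and write $\alpha_w=(1+u_w)/2$ with $|u_w|\le1$. The mass is $1/2$ exactly when $\sum_wu_wwc_w=0$. Using~\eqref{eq:kl} for $h(\bar\alpha)$, and the standard bound $h(\alpha_w)\ge4\alpha_w(1-\alpha_w)=1-u_w^2$, we get
\begin{equation}\label{eq:quad}
I(c,\alpha)\le\log\tfrac54-2(\bar\alpha-\tfrac15)^2+\sum_wc_w(u_w+u_w^2).
\end{equation}
If $\bigl||c|-2/5\bigr|\ge\delta/40$, take $u\equiv0$. Then $\bar\alpha=|c|/2$, and the cost is at most $\log\frac54-\delta^2/3200$.

Otherwise $3/8<|c|<1/2$, because $\delta<3/4$. Every $w\in\Lambda$ satisfies $|1-2w/5|\ge\delta/4$: the left side equals $4\delta/5$ when $w=2\beta$, and exceeds $1/5$ for every other $w$. Put
\[
\sigma_w=\sgn(w-5/2),\qquad s=\sum_w\sigma_wwc_w\in[-1,1],\qquad u_w=t(\sigma_w-s),\qquad t=\delta/60.
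\]
Then $|u_w|\le2t\le1$ and $\sum_wu_wwc_w=0$. Using the last identity,
\begin{align*}
\sum_wc_wu_w=\sum_wc_wu_w\Bigl(1-\frac{2w}5\Bigr)
&=-t\sum_wc_w\Bigl|1-\frac{2w}5\Bigr|-ts\Bigl(|c|-\frac25\Bigr)\\
&\le-t\delta\Bigl(\frac3{32}-\frac1{40}\Bigr)\le-\frac{t\delta}{15}.
\end{align*}
Also $\sum_wc_wu_w^2\le4t^2|c|\le2t^2$. By~\eqref{eq:quad}, the cost is at most $\log\frac54-t\delta/15+2t^2=\log\frac54-\delta^2/1800$.
\end{proof}

\subsection{Continuity of $G$}

The definition of $g$ makes sense for every $\beta>0$, and $g(2\beta)=g(\beta)$.

\begin{theorem}\label{thm:cont}
The function $g$ is continuous on $(0,\infty)$. In particular, $G$ is continuous on $[1,2)$, and $G(\beta)\to G(1)$ as $\beta\to2$.
\end{theorem}

\begin{proof}
The concave function $h(y)-2y$ exceeds $1/4$ at $y=1/8$ and at $y=1/4$, so $g>1/4$ everywhere by~\eqref{eq:single}. The supremum defining $g(\beta)$ may therefore be restricted to profiles with $R(c)>1/4$. Such a profile has $|c|<3/4$, because the response $\alpha\equiv1/2$ costs at most $1-|c|$.

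Let $\beta'=\beta/\theta$, where $\eta=|\theta-1|\le1/3$. Then $c'_{w/\theta}=\theta c_w$ defines a profile for $\beta'$. After reindexing, a response has the same mass for $c$ and for $c'$. By~\eqref{eq:modulus}, its two costs differ by at most $h(\eta)+\eta$. Hence $g(\beta')\ge g(\beta)-h(\eta)-\eta$. Exchanging the roles of $\beta$ and $\beta'$ gives continuity.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}
What is the true order of the error term in Theorem~\ref{thm:main}?
\end{question}

\begin{description}
\item[Notes] The exponent $2/3$ balances two losses: the probability discarded with the light elements, and the Hamming distance in Lemma~\ref{lem:greedy}. We have no matching lower bound.
\end{description}

\begin{question}[Filmus and Mehalel]
What is the value of $G(\beta)$ for $\beta\ne1.25$?
\end{question}

\begin{description}
\item[Notes] For a fixed profile, computing $R(c)$ is a convex problem. The obstacle is the supremum over profiles. Theorem~\ref{thm:gap} determines the behavior near $1.25$ only up to a constant factor in the quadratic term.
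\end{description}

\end{document}
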